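# Individually Rational Copositive Prices without Vanishing Cross Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Copositive duality prices a unit commitment market with a quadratic tariff, part of which is owed jointly to pairs of generators. The individual rationality theorem of Guo, Bodur and Taylor assumes that the lifted products between generators vanish, and they leave the division of the joint payments open. We remove this assumption in single-node markets with nonnegative outputs, using divisions that depend on the optimal schedule.

Call a dual solution *exact* if its value equals the optimal cost. If costs are submodular, as in their model, every exact solution admits a continuous division under which no generator gains by deviating. For arbitrary mixed-binary linear generator constraints, any exact solution can be shifted so that a closed-form division deters every coalition. We also characterize when Burer's dual, with its normalization multiplier, has an exact solution, assuming a convex objective and binary variables with binary complements. When their model is written in this form, exact solutions exist for almost every feasible demand.

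## 1 Introduction

In a convex market, shadow prices lead each producer to choose its part of the efficient schedule. Start-up costs and minimum output levels destroy this property. Guo et al. (2021) address the difficulty by writing unit commitment (UC) as a completely positive program (CPP), following Burer (2009), and taking prices from the dual copositive program (COP).

Under strong duality, their prices recover the total cost. Their Theorem 3 and Corollary 1 state that the prices are also rational for individual generators and for firms, provided that the lifted products between different participants are zero. In their formulation this condition never holds for two or more participants (Proposition 1 below). The cross-term payments must therefore be divided, and they pose the choice of division as an open question.

We answer this question, and we determine when the required dual solutions exist. Our markets have one node, inelastic demand and nonnegative outputs. Our dual includes the multiplier of the normalization constraint (Remark 1), and a dual solution is *exact* if its value is the optimal cost. The contributions are as follows.

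(1) For submodular generator costs, **every** exact dual solution is individually rational under a suitable continuous division (Theorem 3). This covers the model of Guo et al. (2021). Their individual rationality theorem thus holds with the cross-term hypothesis deleted, once the division is chosen appropriately.

(2) For arbitrary mixed-binary linear generator constraints, any exact solution can be shifted to one with a concave tariff. A closed-form division then deters **all coalitions at once** (Theorem 2). At the optimal schedule it pays one price per period, which covers the cost of each generator that can stay off for free.

(3) For convex mixed-binary quadratic programs with suitably complemented binary variables, an exact dual solution exists if and only if all optimal solutions share a Lagrange multiplier (Theorem 1).

(4) In the model of Guo et al. (2021) with binary complements added, exact solutions exist precisely when some quadratic tariff can deter all coalitions (Theorem 4). This holds for all feasible demands outside finitely many hyperplanes (Corollary 2). If minimum outputs are positive, then at every feasible demand there are individually rational dual prices with arbitrarily small duality gap (Theorem 5).

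Section 2 reviews related work. Section 3 proves the existence criterion, and Section 4 treats the energy market. Section 5 gives examples that explain the hypotheses, and Section 6 concludes.

## 2 Literature Review

Section 2.1 concerns copositive duality, and Section 2.2 concerns pricing.

### 2.1 Copositive Programming

The dual of Burer's reformulation has no gap when the linear feasible region is bounded (Brown et al., 2024) or the objective is convex (Cifuentes et al., 2024). Cifuentes et al. construct nearly optimal dual solutions from squared residuals, and they show by example that the dual optimum need not be attained. We use similar building blocks to decide when it is attained.

The obstruction is familiar from quadratic augmented Lagrangians. There, attainment is tied to a quadratic minorant of the value function (Rockafellar, 1974), and it can fail for mixed-integer programs (Feizollahi et al., 2017). In Burer's dual, integrality must be dualized as well.

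### 2.2 Pricing for Nonconvex Markets

O'Neill et al. (2005) support the optimal schedule with generator-specific commitment prices, and Gribik et al. (2007) minimize uplift over linear prices. Motto and Galiana (2002) add generator-specific transfers, while Azizan et al. (2020) optimize over nonlinear price functions. Our task differs because the tariff is given by the COP dual, and only the division of its cross terms can be chosen.

The journal version of the copositive scheme is Guo et al. (2026a). As summarized in Guo et al. (2026b), it supports an equilibrium when further constraints are imposed, and it bounds the subsidy for generators that are not individually rational. Ghosh et al. (2026) identify the marginal copositive price with the derivative of the value function.

Jiang et al. (2026) prove individual rationality for vehicle charging under strong duality. There, a user is charged each of its cross terms in full, and these terms vanish at the optimal assignment. In UC they do not vanish, and the two shares must add up to the amount owed.

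Theorem 2 uses total surplus as a potential, in the spirit of Monderer and Shapley (1996). Theorem 3 uses the uncrossing idea associated with the Lovász extension and the discrete sandwich theorem (Lovász, 1983; Frank, 1982); see Bach (2019) for continuous domains. Table 1 compares the guarantees.

**Table 1: Incentive guarantees for COP prices**

| Result | Market | Dual solution | Deviations deterred |
|---|---|---|---|
| Guo et al. (2021), Theorem 3 | Vanishing cross terms | Exact | Individual |
| Theorem 2 | Any generator constraints | Exact, concave tariff | All coalitions |
| Theorem 3 | Submodular costs | Any exact solution | Individual |
| Theorem 5 | Basic model, positive minimum outputs | Constructed, with any prescribed positive gap | Individual; coalitions up to the gap |

## 3 Duality for Copositive Programming

Section 3.1 writes the dual in terms of polynomials. Section 3.2 characterizes when it has an exact solution.

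### 3.1 Preliminaries

Consider the mixed-binary quadratic program

$$v=\min\{F(\mathbf x):\ A\mathbf x=\mathbf b,\ \mathbf x\ge0,\ x_k\in\{0,1\}\ \forall k\in\mathcal B\},\tag{1}$$

where $F(\mathbf x)=\mathbf x^\top Q\mathbf x+\mathbf c^\top\mathbf x+c_0$ and $Q\succeq0$. We assume that (1) has an optimal solution. Let $\mathbf a_j^\top$ be the rows of $A$. Burer's CPP minimizes $\mathrm{Tr}(QX)+\mathbf c^\top\mathbf x+c_0$ subject to

$$Y_{00}=1,\quad \mathbf a_j^\top\mathbf x=b_j,\quad \mathbf a_j^\top X\mathbf a_j=b_j^2,\quad x_k=X_{kk}\ (k\in\mathcal B),\quad Y=\begin{bmatrix}Y_{00}&\mathbf x^\top\\ \mathbf x&X\end{bmatrix}\in\mathcal C^*,\tag{2}$$

where $\mathcal C^*$ is the completely positive cone.

Assign multipliers $\omega,\gamma_j,\beta_j,\delta_k$ to the four groups of equations. The dual maximizes $\tau=\omega+\sum_j(\gamma_jb_j+\beta_jb_j^2)$ subject to

$$q(\mathbf x):=F(\mathbf x)-\omega-\sum_j\big(\gamma_j\mathbf a_j^\top\mathbf x+\beta_j(\mathbf a_j^\top\mathbf x)^2\big)-\sum_{k\in\mathcal B}\delta_k(x_k-x_k^2)\ge0\quad\forall\mathbf x\ge0.\tag{3}$$

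By homogenization and continuity, (3) says that the dual slack matrix is copositive.

Put $\mathbf r=A\mathbf x-\mathbf b$. Let $\mathcal L$ be the linear span of the polynomials $r_j$, $r_j^2$, and $x_k-x_k^2$ for $k\in\mathcal B$. A feasible dual solution of value $\tau$ amounts to a polynomial
$$q=F-\tau+H,\qquad H\in\mathcal L,$$
that is nonnegative on the orthant. Its *gap* is $v-\tau\ge0$, and it is *exact* if the gap is zero.

**Remark 1.** The dual displayed by Guo et al. (2021) omits $\omega$. A solution of that dual with value $v$ is an exact solution of (3) with $\omega=0$, so Theorems 2 and 3 apply to it. Our existence results do need $\omega$, as Section 5.2 shows.

### 3.2 Existence of Exact Dual Solutions

We use the following condition on the formulation.

**Assumption (S).** For every $k\in\mathcal B$, the system $A\mathbf x=\mathbf b$ contains a row $x_k+x_{k'}=1$ with $k'\ne k$. If $x_k$ takes both values on the optimal set, then $k'\in\mathcal B$.

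One can always meet (S) by giving each binary variable a complement and declaring the complement binary. Let $\mathbf e_k$ denote the $k$th unit vector.

**Theorem 1.** *Suppose that (1) satisfies (S). An exact dual solution exists if and only if there are $\mathbf y$ and $\boldsymbol\delta$ such that*
$$\boldsymbol\mu(\mathbf x):=\nabla F(\mathbf x)-A^\top\mathbf y-\sum_{k\in\mathcal B}\delta_k(1-2x_k)\mathbf e_k$$
*satisfies*
$$\boldsymbol\mu(\mathbf x)\ge0\quad\text{and}\quad\boldsymbol\mu(\mathbf x)^\top\mathbf x=0\qquad\text{for every optimal solution }\mathbf x\text{ of (1)}.\tag{4}$$

*Proof.* ($\Rightarrow$) Write an exact solution as
$$q=F-v-\mathbf y^\top\mathbf r-\sum_j\beta_jr_j^2-\sum_k\delta_k(x_k-x_k^2).$$
Every optimal $\mathbf x$ is a zero of $q$, so it minimizes $q$ on the orthant. The first-order conditions there are (4).

($\Leftarrow$) Set $q_0=F-v-\mathbf y^\top\mathbf r-\sum_k\delta_k(x_k-x_k^2)$. Let $Z^*\subseteq\{0,1\}^{\mathcal B}$ be the set of binary parts of optimal solutions. For a pattern $\boldsymbol\zeta\in\{0,1\}^{\mathcal B}$, write $\boldsymbol\Delta=\mathbf x_{\mathcal B}-\boldsymbol\zeta$.

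*Step 1.* We show that there are $\kappa,M>0$ such that, for all $\boldsymbol\zeta$ and all $\mathbf x\ge0$,
$$q_0(\mathbf x)\ge\kappa\,\mathbf 1[\boldsymbol\zeta\notin Z^*]-M\big(\|\mathbf r\|^2+\|\boldsymbol\Delta\|^2\big).\tag{5}$$

If $\boldsymbol\zeta\in Z^*$, expand $q_0$ at an optimal solution $\bar{\mathbf x}$ with this pattern. By (4) and $Q\succeq0$,
$$q_0(\mathbf x)=\boldsymbol\mu(\bar{\mathbf x})^\top(\mathbf x-\bar{\mathbf x})+(\mathbf x-\bar{\mathbf x})^\top Q(\mathbf x-\bar{\mathbf x})+\sum_k\delta_k\Delta_k^2\ \ge\ -\|\boldsymbol\delta\|_\infty\|\boldsymbol\Delta\|^2 .$$

If $\boldsymbol\zeta\notin Z^*$, we claim that there are $\kappa_\zeta>0$ and a linear form $\ell_\zeta$ with
$$F(\mathbf x)\ge v+2\kappa_\zeta+\ell_\zeta(\mathbf r,\boldsymbol\Delta)\qquad\forall\mathbf x\ge0.\tag{6}$$
To see this, consider the convex program $\min\{F:\mathbf r=0,\ \boldsymbol\Delta=0,\ \mathbf x\ge0\}$.

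- Suppose it is feasible. A quadratic function bounded below on a nonempty polyhedron attains its infimum (Frank and Wolfe, 1956). Hence its value exceeds $v$, and its Lagrange multipliers give (6).
- Suppose it is infeasible. Farkas' lemma gives a linear form $\ell'$ with $1+\ell'(\mathbf r,\boldsymbol\Delta)\le0$ on the orthant. The Lagrange multipliers for an optimal pattern give $F\ge\text{const}+\ell''(\mathbf r,\boldsymbol\Delta)$ there, for some linear form $\ell''$. Adding a large multiple of $1+\ell'$ to the right-hand side gives (6).

Let $\kappa$ be the least $\kappa_\zeta$, or $1$ if all patterns are optimal. Note that $x_k-x_k^2=(1-2\zeta_k)\Delta_k-\Delta_k^2$. Thus there is a constant $K$ such that, for every $\boldsymbol\zeta\notin Z^*$,
$$q_0\ge2\kappa-K\|(\mathbf r,\boldsymbol\Delta)\|-\|\boldsymbol\delta\|_\infty\|\boldsymbol\Delta\|^2 .$$
Hence (5) holds with $M=1+\|\boldsymbol\delta\|_\infty+K^2/(4\kappa)$.

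*Step 2.* We now bound $\|\boldsymbol\Delta\|^2$ using a fixed element of $\mathcal L$. Given $\mathbf x\ge0$, let $\boldsymbol\zeta$ be a nearest binary vector to $\mathbf x_{\mathcal B}$. Put
$$s_k=x_k+x_{k'}-1,\qquad V_k=x_kx_{k'}+s_k^2 .$$
Then $\Delta_k^2\le2V_k$. Indeed, if $x_k\le x_{k'}$, then $\Delta_k^2\le x_k^2\le x_kx_{k'}$. Otherwise
$$\Delta_k^2\le(1-x_k)^2=(x_{k'}-s_k)^2\le2x_kx_{k'}+2s_k^2 .$$

If $k'\in\mathcal B$, let $H_k=2V_k$. This lies in $\mathcal L$ because
$$2x_kx_{k'}=(x_k-x_k^2)+(x_{k'}-x_{k'}^2)+s_k+s_k^2 .$$

If $k'\notin\mathcal B$, then $x_k$ has a constant value $\bar z_k$ on the optimal set. With $\sigma=\kappa/(M|\mathcal B|)$, let
$$H_k=4(x_k-x_k^2+\bar z_ks_k)+(8+4/\sigma)s_k^2\in\mathcal L .$$
Using $x_k-x_k^2=x_kx_{k'}-x_ks_k$, we obtain
$$H_k=4V_k+(4s_k^2-4\Delta_ks_k)+\big(4s_k^2/\sigma-4(\zeta_k-\bar z_k)s_k\big)\ \ge\ \Delta_k^2-\sigma(\zeta_k-\bar z_k)^2 .$$

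Summing over $k$ gives
$$\sum_kH_k\ge\|\boldsymbol\Delta\|^2-(\kappa/M)\,\mathbf 1[\boldsymbol\zeta\notin Z^*].$$
By (5), the polynomial $q_0+M(\|\mathbf r\|^2+\sum_kH_k)$ is nonnegative on the orthant. It belongs to $F-v+\mathcal L$, so it is an exact solution. □

**Corollary 1.** *Suppose that every $k\in\mathcal B$ has a row $x_k+x_{k'}=1$ with $k'\neq k$, and that all optimal solutions of (1) have the same binary part $\bar{\mathbf z}$. Then an exact dual solution exists.*

*Proof.* Assumption (S) holds. Take Lagrange multipliers $\mathbf y$ and $\boldsymbol\nu$ for the constraints $A\mathbf x=\mathbf b$ and $\mathbf x_{\mathcal B}=\bar{\mathbf z}$ of the convex program with fixed binaries. They satisfy the KKT conditions with each of its optimal solutions. Hence (4) holds with $\delta_k=\nu_k(1-2\bar z_k)$. □

## 4 Application: Pricing in Nonconvex Energy Markets

Section 4.1 describes the market. Section 4.2 constructs the divisions of the cross terms, and Section 4.3 determines when the prices exist.

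### 4.1 CPP Reformulation of UC

Let $\mathcal G$ and $\mathcal T$ be finite sets of generators and periods. Generator $g$ has nonnegative variables, some of them binary, subject to private linear equations. Its cost is linear with nonnegative coefficients. Among its variables is its output $\mathbf p_g=(p_{gt})_{t\in\mathcal T}$. Ramping limits and minimum up and down times are allowed.

Let $P_g$ be the set of feasible outputs of $g$, and let $C_g(\mathbf p_g)$ be the least cost of producing $\mathbf p_g$. UC minimizes total cost subject to
$$S_t:=\sum_gp_{gt}=d_t\qquad\forall t\in\mathcal T.\tag{7}$$
We assume feasibility and fix an optimal schedule $\mathbf p^*$, of cost $v$.

The *basic model* is that of Guo et al. (2021). It has cost $\sum_{g,t}(c_g^op_{gt}+c_g^su_{gt})$ and constraints
$$p_{gt}-\psi^-_{gt}=\underline P_gz_{gt},\qquad p_{gt}+\psi^+_{gt}=\overline P_gz_{gt},\qquad z_{gt}+\eta_{gt}=1,$$
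$$u_{gt}-\psi^u_{gt}=z_{gt}-z_{g,t-1}\quad(t\ge2).$$
Here $z$ is the commitment, $u$ indicates start-ups, and $\psi^\pm,\psi^u,\eta$ are slacks.

In the *original formulation*, as in their CPP, $\mathcal B$ indexes only the variables $z$. In the *completed formulation* we add rows $u_{gt}+\bar u_{gt}=1$ and let $\mathcal B$ index $z,\eta,u,\bar u$. Both have the same $P_g$ and $C_g$, and the same optimal pairs $(\mathbf p,\mathbf z)$.

**Proposition 1.** *Let $g\ne h$ be generators in the basic model. At every feasible point of (2), the four entries of $X$ that pair $z_{gt},\eta_{gt}$ with $z_{ht},\eta_{ht}$ sum to one.*

*Proof.* The matrix $Y$ is positive semidefinite, and its quadratic form vanishes at $(-b_j,\mathbf a_j)$. Hence $X\mathbf a_j=b_j\mathbf x$, and so $\mathbf a_i^\top X\mathbf a_j=b_ib_j$. Apply this to the rows $z_{gt}+\eta_{gt}=1$ and $z_{ht}+\eta_{ht}=1$. □

### 4.2 COP Pricing Mechanism

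Given a feasible dual solution, let $\lambda_t$ and $\Lambda_t$ be the multipliers of (7) and of its square. Define the *tariff* and the *surplus* by
$$R_t(S)=\lambda_tS+\Lambda_tS^2,\qquad W(\mathbf p)=\sum_tR_t(S_t)-\sum_gC_g(\mathbf p_g).$$

Following Guo et al. (2021), a *sharing rule* is a family of functions $f_{ght}$, for $g\ne h$, such that
$$f_{ght}(a,a')+f_{hgt}(a',a)=2\Lambda_taa',\qquad f_{ght}(a,a')=0\ \text{ if }aa'=0.\tag{8}$$
Generator $g$ receives the *volumetric payment*
$$\sum_t\Big(R_t(p_{gt})+\sum_{h\ne g}f_{ght}(p_{gt},p_{ht})\Big).\tag{9}$$
These payments add up to $\sum_tR_t(S_t)$ at every output profile.

The rest of the dual value, $\tau-\sum_tR_t(d_t)$, comes from $\omega$ and the private rows. It is paid in lump sums that are fixed in advance, may be negative, and do not affect incentives. The total payment at $\mathbf p^*$ is $\tau$, so exact prices are revenue neutral under every sharing rule.

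The *gain* of a coalition $\mathcal K\subseteq\mathcal G$ is the change in its total profit when its members move to outputs $\mathbf p_g\in P_g$ and all other generators stay at $\mathbf p^*$. The mechanism is *individually rational* if no single generator has a positive gain. It is *coalition rational* if no coalition has one. The latter is the subset rationality of Guo et al. (2021) for all partitions simultaneously.

**Lemma 1.** *Consider a feasible dual solution with gap $\varepsilon$.*

*(i) For all $\mathbf p\in\prod_gP_g$, we have $W(\mathbf p)\le W(\mathbf p^*)+\varepsilon$.*

*(ii) For every $\rho\ge0$, there is a feasible dual solution with the same gap and with demand multipliers $\lambda_t+2\rho d_t$ and $\Lambda_t-\rho$. In particular, all tariffs can be made concave.*

*Proof.* Evaluate (3) at a least-cost realization of $\mathbf p$. The private rows and binary restrictions hold there, so
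$$0\le\sum_gC_g(\mathbf p_g)-(v-\varepsilon)-\sum_t\big(R_t(S_t)-R_t(d_t)\big).$$
This is (i). For (ii), add $\rho\sum_t(S_t-d_t)^2\in\mathcal L$ to $q$. □

#### 4.2.1 Coalition Rationality

Write $a^+=\max\{a,0\}$, and consider the rule
$$f^\circ_{ght}(a,a')=\Lambda_t\big[aa'+(a-p^*_{gt})^+a'-a(a'-p^*_{ht})^+\big].\tag{10}$$
It satisfies (8). Up to the scheduled outputs, it splits the cross term evenly. If only one of the two generators exceeds its schedule, that generator takes all of the resulting change.

**Lemma 2.** *Under (10), and for any signs of the $\Lambda_t$, the gain of a coalition $\mathcal K$ that changes the profile to $\mathbf p$ is*
$$W(\mathbf p)-W(\mathbf p^*)+\sum_t\Lambda_t\Big(\sum_{h\notin\mathcal K}p^*_{ht}\Big)\sum_{g\in\mathcal K}(p^*_{gt}-p_{gt})^+.\tag{11}$$

*Proof.* Fix a period and omit its index. Let $B=\sum_{g\in\mathcal K}p_g$, $B^*=\sum_{g\in\mathcal K}p_g^*$ and $D=d-B^*$. The coalition receives its internal cross terms in full, so its revenue is
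$$R(B)+\Lambda D\Big(B+\sum_{g\in\mathcal K}(p_g-p_g^*)^+\Big).$$
Subtract the value at $\mathbf p^*$ and use $a^+=a+(-a)^+$. The change in revenue is
$$R(B)-R(B^*)+2\Lambda D(B-B^*)+\Lambda D\sum_{g\in\mathcal K}(p_g^*-p_g)^+ .$$
The first three terms equal $R(B+D)-R(d)$. Summing over periods and subtracting the change in cost gives (11). □

**Theorem 2.** *In any market of Section 4.1, take a feasible dual solution with gap $\varepsilon$ and with $\Lambda_t\le0$ for all $t$. Under rule (10):*

*(i) no coalition gains more than $\varepsilon$;*

*(ii) at $\mathbf p^*$, the volumetric payment of $g$ is $\sum_t\pi_tp^*_{gt}$, where $\pi_t=\lambda_t+\Lambda_td_t$;*

*(iii) if $\mathbf 0\in P_g$ and $C_g(\mathbf 0)=0$, then $\sum_t\pi_tp^*_{gt}\ge C_g(\mathbf p_g^*)-\varepsilon$.*

*In particular, if an exact dual solution exists, then some exact solution gives a revenue neutral and coalition rational mechanism.*

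*Proof.* The last term of (11) is nonpositive, so (i) follows from Lemma 1(i). Part (ii) follows from $f^\circ_{ght}(p^*_{gt},p^*_{ht})=\Lambda_tp^*_{gt}p^*_{ht}$ and (7). For (iii), apply (i) to the deviation $\mathbf p_g=\mathbf 0$. The last statement follows from Lemma 1(ii). □

**Remark 2.** For $\varepsilon=0$, the inequality in (iii) is the revenue adequacy constraint that Guo et al. (2021) add to the dual in their modified scheme. In the basic model, every exact solution with concave tariffs satisfies it automatically.

#### 4.2.2 Individual Rationality of Every Exact Solution

We now leave the prices unchanged and allow each $\Lambda_t$ to have either sign. Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Generator $g$ has *submodular costs* if $P_g$ is closed under both operations and
$$C_g(\mathbf p\wedge\mathbf p')+C_g(\mathbf p\vee\mathbf p')\le C_g(\mathbf p)+C_g(\mathbf p')\qquad\forall\mathbf p,\mathbf p'\in P_g.$$

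**Lemma 3.** *The basic model has submodular costs. This remains true if constant upper and lower bounds are imposed on $p_{gt}-p_{g,t-1}$.*

*Proof.* Take two feasible pairs $(\mathbf p,\mathbf z)$ and $(\mathbf p',\mathbf z')$ of one generator. Their minimum and maximum satisfy the output limits and have the same total production cost as the original two.

For real numbers, the differences $(a\wedge a')-(b\wedge b')$ and $(a\vee a')-(b\vee b')$ lie between $a-b$ and $a'-b'$, and the two pairs of differences have the same sum. Hence the ramping bounds are preserved. By convexity, the total of the start-up costs $c^s_g(z_t-z_{t-1})^+$ does not increase. □

**Theorem 3.** *Suppose that all generators have submodular costs. For every exact dual solution and every optimal schedule $\mathbf p^*$, there is a continuous sharing rule that makes the mechanism individually rational. Each share $f_{ght}(a,a')$ can be taken between $0$ and $2\Lambda_taa'$.*

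*Proof.* We view a cross term as the area of a rectangle and divide it point by point. Consider the rules
$$f_{ght}(a,a')=2\Lambda_t\int_0^a\!\!\int_0^{a'}\theta_{ght}(\xi,\xi')\,d\xi'\,d\xi,$$
where $\theta_{ght}$ is measurable with values in $[0,1]$ and $\theta_{hgt}(\xi',\xi)=1-\theta_{ght}(\xi,\xi')$. Each such rule is continuous, satisfies (8), and has shares in the required range. Rule (10) corresponds to
$$\theta^\circ_{ght}(\xi,\xi')=\tfrac12\big(1+\mathbf 1[\xi>p^*_{gt}]-\mathbf 1[\xi'>p^*_{ht}]\big).$$

Let $\Theta$ consist of the families $\theta$ that agree with $\theta^\circ$ outside the rectangles $E_{ght}=[0,p^*_{gt}]\times[0,p^*_{ht}]$. Order the generators, and regard $\Theta$ as a subset of the Hilbert space $\prod_{t}\prod_{g<h}L^2(E_{ght})$. It is nonempty, bounded, closed and convex, and hence weakly compact.

Let $U_g(\theta,\mathbf p_g)$ be the gain of $g$ when it alone deviates to $\mathbf p_g$. This function is affine and weakly continuous in $\theta$, and it vanishes at $\mathbf p_g=\mathbf p_g^*$. It is supermodular in $\mathbf p_g$, because (9) is separable over periods and $C_g$ is submodular.

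*Step 1: only reductions of output matter.* If $\mathbf p_g\ge\mathbf p_g^*$, the change in payment involves only points outside the rectangles. It is therefore the same as under (10), and Lemmas 1 and 2 give $U_g(\theta,\mathbf p_g)\le0$. For general $\mathbf p_g\in P_g$, supermodularity yields
$$U_g(\theta,\mathbf p_g)\le U_g(\theta,\mathbf p_g\wedge\mathbf p_g^*)+U_g(\theta,\mathbf p_g\vee\mathbf p_g^*)\le U_g(\theta,\mathbf p_g\wedge\mathbf p_g^*).$$

Define
$$\mathcal D=\Big\{\mathbf p\in\prod_gP_g:\mathbf p\le\mathbf p^*\Big\},\qquad\Gamma(\theta,\mathbf p)=\sum_gU_g(\theta,\mathbf p_g).$$
It suffices to find $\theta\in\Theta$ with $\Gamma(\theta,\cdot)\le0$ on $\mathcal D$. Indeed, $\Gamma$ equals $U_g$ on profiles that differ from $\mathbf p^*$ only for generator $g$.

*Step 2: an identity.* For $\mathbf p\in\mathcal D$,
$$\Gamma(\theta,\mathbf p)=W(\mathbf p)-W(\mathbf p^*)+\sum_t\sum_{g<h}2\Lambda_t\iint_{E_{ght}}\Big(\max\{I,J\}-\theta_{ght}I-(1-\theta_{ght})J\Big),\tag{12}$$
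where $I=\mathbf 1[\xi>p_{gt}]$ and $J=\mathbf 1[\xi'>p_{ht}]$.

To verify this, note that the costs and the terms $R_t(p_{gt})$ contribute equally to $\Gamma$ and to $W(\mathbf p)-W(\mathbf p^*)$. The cross term of $g$ and $h$ contributes $-2\Lambda_t\iint(\theta_{ght}I+(1-\theta_{ght})J)$ to the former. Its contribution to the latter is
$$2\Lambda_t(p_{gt}p_{ht}-p^*_{gt}p^*_{ht})=-2\Lambda_t\iint_{E_{ght}}\max\{I,J\}.$$

*Step 3: for any list $\mathbf p^1,\dots,\mathbf p^N\in\mathcal D$, some $\theta\in\Theta$ satisfies $\sum_i\Gamma(\theta,\mathbf p^i)\le0$.* Replacing two profiles by their minimum and maximum keeps them in $\mathcal D$. By supermodularity, it does not decrease the sum for any $\theta$. Performing these replacements in the fixed order of bubble sort sorts every coordinate. We may thus assume $\mathbf p^1\le\dots\le\mathbf p^N$.

At a point of $E_{ght}$, the sets $\{i:\xi>p^i_{gt}\}$ and $\{i:\xi'>p^i_{ht}\}$ are now initial segments, and so they are nested. Let $n_g$ and $n_h$ be their sizes. Summed over $i$, the integrand in (12) is
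$$\max\{n_g,n_h\}-\theta_{ght}n_g-(1-\theta_{ght})n_h .$$
This is zero if we set $\theta_{ght}=\mathbf 1[n_g\ge n_h]$ on $E_{ght}$ for $g<h$. With this choice, Lemma 1(i) gives
$$\sum_i\Gamma(\theta,\mathbf p^i)=\sum_i\big(W(\mathbf p^i)-W(\mathbf p^*)\big)\le0 .$$

*Step 4: one rule for all deviations.* Fix $\mathbf p^1,\dots,\mathbf p^N\in\mathcal D$. The set
$$\{(\Gamma(\theta,\mathbf p^i))_{i=1}^N:\theta\in\Theta\}\subset\mathbb R^N$$
is compact and convex. Suppose that it misses the nonpositive orthant. Strict separation then gives $\mathbf w\ge0$ with
$$\min_{\theta\in\Theta}\sum_iw_i\Gamma(\theta,\mathbf p^i)>0.$$
By compactness we may take $\mathbf w$ rational, and after scaling, integral. Repeating each $\mathbf p^i$ exactly $w_i$ times contradicts Step 3.

Thus the weakly closed sets $\{\theta\in\Theta:\Gamma(\theta,\mathbf p)\le0\}$, for $\mathbf p\in\mathcal D$, have the finite intersection property. Since $\Theta$ is weakly compact, they have a common point. □

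### 4.3 Existence of COP Prices

By Corollary 1, exact prices exist in any market of Section 4.1 that has complement rows and a unique optimal binary vector. This includes the original formulation when the optimal commitment is unique. For the basic model we can also settle the case of ties.

**Theorem 4.** *For the basic model with a feasible demand, the following are equivalent.*

*(a) The completed formulation has an exact dual solution.*

*(b) Some tariffs $R_t(S)=\lambda_tS+\Lambda_tS^2$, not necessarily taken from a dual solution, are coalition rational under some sharing rule.*

*(c) There is $\mathbf m\in\mathbb R^{\mathcal T}$ such that every optimal pair $(\mathbf p,\mathbf z)$ satisfies, for all $g$ and $t$,*
$$p_{gt}>\underline P_gz_{gt}\ \Rightarrow\ c_g^o\le m_t,\qquad p_{gt}<\overline P_gz_{gt}\ \Rightarrow\ c_g^o\ge m_t.\tag{13}$$

*Proof.* Theorem 2 gives (a) $\Rightarrow$ (b).

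Assume (b). The profit of the grand coalition is $W$ plus a constant, so $\mathbf p^*$ maximizes $W$ on $\prod_gP_g$. Every optimal schedule has the same surplus, and so it is also a maximizer. Varying one output with the commitment fixed gives (13) with $m_t=R_t'(d_t)$.

Assume (c). The completed formulation satisfies (S), so by Theorem 1 it suffices to verify (4). Move all variables to the left-hand sides, and choose $\mathbf y$ as follows:

- $m_t$ on the demand rows;
- $(c_g^o-m_t)^+$ on the rows containing $\psi^-_{gt}$;
- $-(m_t-c_g^o)^+$ on the rows containing $\psi^+_{gt}$;
- $0$ on the start-up rows;
- $-N$ on the complement rows, with $N$ large.

Let $\hat{\mathbf c}=\mathbf c-A^\top\mathbf y$. Its entries for $p_{gt}$ and $\psi^u_{gt}$ are zero. Its entries for $\psi^-_{gt}$ and $\psi^+_{gt}$ are $(c_g^o-m_t)^+$ and $(m_t-c_g^o)^+$. By (13), each of these vanishes whenever its slack is positive in an optimal solution.

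For large $N$, we have $\hat c_k\ge0$ for all $k\in\mathcal B$. Taking $\delta_k=-\hat c_k$ gives $\mu_k(\mathbf x)=2\hat c_k(1-x_k)$, and so (4) holds. □

**Corollary 2.** *Fix the generators in the basic model. For every feasible demand $\mathbf d$ outside a finite union of hyperplanes, the completed formulation has an exact dual solution, and every exact solution is coalition rational under rule (10).*

*Proof.* First exclude the hyperplanes $d_t=\sum_ga_g$ with $a_g\in\{0,\underline P_g,\overline P_g\}$. An optimal pair $(\mathbf p,\mathbf z)$ then has, in each period, a running generator strictly between its limits. Let $m_t$ be its unit cost. Shifting output to or from this generator shows that the pair satisfies (13). Its cost is therefore $K(\mathbf z,\mathbf m)+\mathbf m^\top\mathbf d$, where
$$K(\mathbf z,\mathbf m)=\sum_g\sum_{t\ge2}c_g^s(z_{gt}-z_{g,t-1})^++\sum_{g,t}z_{gt}\min\{(c_g^o-m_t)\underline P_g,\ (c_g^o-m_t)\overline P_g\}.$$

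There are finitely many possible pairs $(\mathbf z,\mathbf m)$. Exclude also the hyperplanes
$$K(\mathbf z,\mathbf m)+\mathbf m^\top\mathbf d=K(\mathbf z',\mathbf m')+\mathbf m'^\top\mathbf d,\qquad\mathbf m\ne\mathbf m'.$$
All optimal pairs now have the same $\mathbf m$, so Theorem 4 gives an exact solution.

Finally, take any exact solution. In period $t$, move the output of an interior generator by a small amount $\pm\nu$. Lemma 1(i) gives $\pm(R_t'(d_t)-m_t)\nu+\Lambda_t\nu^2\le0$. Hence $\Lambda_t\le0$, and Theorem 2 applies. □

Even when exact prices do not exist, individual rationality can be achieved without error.

**Theorem 5.** *Consider the original formulation of the basic model, with all $\underline P_g>0$ and any feasible demand. For every $\varepsilon>0$, there is a feasible dual solution with gap $\varepsilon$ such that, under rule (10), the mechanism is individually rational and no coalition gains more than $\varepsilon$. The uniform prices $\pi_t$ cover the cost of every generator.*

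*Proof.* Let $\mathbf z^*$ be the commitment of $\mathbf p^*$, let $n=|\mathcal G||\mathcal T|$, and put
$$D(\mathbf z)=\sum_{z^*_{gt}=0}z_{gt}+\sum_{z^*_{gt}=1}(1-z_{gt}).$$
With objective $F+(\varepsilon/n)D$, the problem has value $v$ and the unique optimal commitment $\mathbf z^*$. Corollary 1 gives $H\in\mathcal L$ with
$$F+(\varepsilon/n)D-v+H\ge0\quad\text{on the orthant}.\tag{14}$$
As in Lemma 1(ii), we may assume that its multipliers satisfy $\Lambda_t\le0$.

Let $s=\sum_{z^*_{gt}=0}(z_{gt}+\eta_{gt}-1)\in\mathcal L$. On the orthant, $D\le n+s$. Set $\rho=\varepsilon/(n\min_g\underline P_g^2)$. By (14),
$$F-(v-\varepsilon)+H+(\varepsilon/n)s+\rho\sum_t(S_t-d_t)^2$$
is a feasible dual solution with gap $\varepsilon$ and concave tariffs. Theorem 2 gives the bound for coalitions.

Let $W$ be the surplus for these tariffs. Evaluating (14) at a least-cost realization of $\mathbf p$, with commitment $\mathbf z$, gives
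$$W(\mathbf p)-W(\mathbf p^*)\le(\varepsilon/n)D(\mathbf z)-\rho\sum_t(S_t-d_t)^2 .$$
Suppose that only $g$ deviates. In each of the $D(\mathbf z)$ periods where its commitment changes, $|S_t-d_t|\ge\underline P_g$. The right-hand side is therefore nonpositive, and by (11) so is the gain of $g$. The deviation $\mathbf p_g=\mathbf 0$ gives cost recovery. □

## 5 Illustrations

Section 5.1 shows that the hypotheses of Theorems 2 and 3 cannot be omitted. Section 5.2 explains our choices of sharing rule and formulation.

### 5.1 Submodularity and Concavity

In the next two examples, the outputs are themselves binary variables with complement rows. In such a market, any tariffs for which $\mathbf p^*$ is the unique maximizer of $W$ belong to an exact dual solution. To see this, drop (7) and apply Corollary 1 to the objective
$$F-\sum_t\big(R_t(S_t)-R_t(d_t)\big)+N\sum_{g,t}(p_{gt}^2-p_{gt}).$$
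This objective is convex for large $N$, has optimal value $v$, and differs from $F$ by an element of $\mathcal L$.

**Theorem 3 can fail without submodularity.** Take two generators with unit cost 9, and let $\mathbf d=(2,2)$. Generator 1 must run in at least one period. Generator 2 must run in both periods or in neither.

For $R_t(S)=4S^2$, the surplus is $-4$ at $\mathbf p^*$ and at most $-5$ elsewhere. Individual rationality requires volumetric payments of at least 9 per period to generator 1, and at least 18 in total to generator 2. Only 32 is paid, so no sharing rule works.

**Coalition rationality can fail without concavity, even for submodular costs.** Take three generators and $\mathbf d=(3,1)$. Generator $g$ costs $19\max\{p_{g1},p_{g2}\}$, modeled with a continuous epigraph variable. Generator 2 incurs an extra cost $p_{22}$, and $p_{32}=0$ is imposed.

Let $R_1(S)=5S^2$ and $R_2(S)=100S(2-S)$. The schedule $\mathbf p^*$ runs all generators in period 1 and generator 1 in period 2. Its surplus is 88, and every other profile has surplus at most 87.

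Let $f_1$ and $f_2$ be the shares that generators 1 and 2 receive from their period-1 cross terms with generator 3. The coalition $\{1,2\}$ can shut down generator 2, losing $15+f_2$ and saving 19. It can instead run only generator 2 in both periods, losing $15+f_1$ and saving 18. Deterring both moves requires $f_1+f_2\ge7$. Generator 3 then receives $25-f_1-f_2\le18$, which is less than its cost of 19.

### 5.2 A Market with One Period

Consider the basic model with one period and $d=4$. Generator 1 has range $[1,3]$ and zero cost. Generator 2 has fixed output 2 and unit cost 1. We vary generator 3, and in each case $v=2$.

**An even split at equal outputs can fail for all exact prices.** Let generator 3 have fixed output 2 and unit cost 2. The unique optimal schedule is $(2,2,0)$, so exact solutions exist.

For any exact solution, varying $p_1$ gives $R'(4)=0$, and hence $R(S)=\rho S(8-S)$ for some $\rho$. Lemma 1(i) at the profile $(3,0,0)$ gives $\rho\ge2$. Suppose that cross terms are split evenly whenever the two outputs are equal. If generator 3 enters, it receives $R(6)/3=4\rho\ge8$ at a cost of 4. Thus no rule that uses one common function for all ordered pairs is individually rational here.

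**The multiplier $\omega$ is needed.** Keep this market, and use the original formulation with $\omega=0$. Then $q$ in (3) has no constant term, so its linear and quadratic parts are each nonnegative on the orthant.

Evaluate the linear part at the solution of $A\mathbf x=\mathbf b$ with $\mathbf u=0$ and $\mathbf z=(1,\frac12,0)$. Evaluate the quadratic part at the solution with $\mathbf u=0$ and $\mathbf z=(1,\frac1{\sqrt2},0)$. Both points are nonnegative. In the sum the $\delta$ terms cancel, leaving $1-\tau\ge0$. The gap is therefore at least 1.

**The completion is needed in Theorem 4.** Let generator 3 be a copy of generator 2, and allow any $d\in(3,5)$. Condition (13) holds with $m=0$. Suppose that the original formulation had an exact solution $q$.

Consider points with $\mathbf u=0$, $z_1=1$ and $z_3\in\{0,1\}$ that satisfy every row except possibly $z_2+\eta_2=1$. With $s=z_2+\eta_2-1$, there are constants $\alpha,\beta,\delta$ such that at these points
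$$q=2z_2+2z_3-2+\alpha s+\beta s^2+\delta(z_2-z_2^2).$$
The points $(z_2,\eta_2,z_3)=(0,1+s,1)$, for small $s$ of both signs, force $\alpha=0$. The points $(1+s,0,0)$ then force $\delta=2$. At $(1-\nu,\nu,0)$ with small $\nu>0$, we obtain $q=-2\nu^2<0$, a contradiction.

**The exceptional demands in Corollary 2 do occur.** Return to $d=4$, and let generator 3 have range $[3.5,5]$ and unit cost $\frac12$. The optimal schedules $(2,2,0)$ and $(0,0,4)$ require $m=0$ and $m=\frac12$, respectively. By Theorem 4, no quadratic tariff is coalition rational under any sharing rule.

## 6 Conclusion

In the single-node markets studied here, copositive prices can support the optimal schedule although their cross terms do not vanish. With submodular costs, every exact dual solution admits an individually rational division. With exact concave tariffs, rule (10) deters all coalitions under any generator constraints. For the completed basic model, condition (13) decides whether exact prices exist.

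Several questions remain. We give no bound on the size of the uniform prices or of the lump sums that restore revenue neutrality. The rule in Theorem 3 is obtained by compactness, and an efficient construction would be useful. We have not treated transmission constraints or storage, where the contributions to a coupling constraint can have both signs.
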